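\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\re}{Re}

\title{Order and tuning of GARCH filters\\ in worst-case tracking of volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tracking of a bounded volatility function from a Sobolev ball
by non-explosive GARCH$(p,q)$ recursions. The loss is the average squared
error outside a boundary layer, and the sample size tends to infinity with
$p,q$ fixed. As $p$ grows, the best normalized worst-case risk approaches an
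explicit limit, and we find the exact order of the excess over this limit.
It is $\sqrt p\,e^{-2\pi\sqrt p}$ for coefficients fixed in advance and
$\sqrt p\,e^{-\pi\sqrt{6p}}$ for tuned coefficients, so that tuning is
asymptotically worth a factor $3/2$ in the order. The second lower bound
holds even if all coefficients and initial values are chosen with knowledge
of the true volatility. For a known ball it is attained, up to a constant
factor, by a least squares choice between only two recursions.
\end{abstract}

\noindent{\bf Key words:} GARCH, Volatility tracking, Lower bound, Parameter
tuning, Rational approximation

\smallskip\noindent{\bf JEL Classification:} C14, C22

\smallskip\noindent{\bf Mathematics Subject Classification:} 62G05, 62M20,
41A20, 93E11

\section{Introduction}

\subsection{}
A GARCH recursion (Bollerslev, \cite{Bol}) can serve as a filter for a
volatility which does not follow any GARCH model. For diffusion volatility
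this point of view was developed by Nelson and Foster, \cite{NF}. For smooth
volatility, Goldentayer, Klebaner and Liptser, \cite{GKL}, building on
\cite{KhL} and \cite{GL}, proposed a recursion of the Kalman type with a
single parameter, tuned by least squares. When the $k$-th derivative of the
volatility is Lipschitz continuous, their filter has the optimal rate
$n^{-2(k+1)/(2k+3)}$ in the sample size $n$. On market data they found that
further parameters, and the passage from GARCH(1,1) to GARCH(2,2), bring
little.

Since the rate is optimal, only the constant can be improved. Within the
GARCH design there are two ways to try: one may raise the order, or one may
tune more coefficients. In this paper we find what each of them can give in
the worst case over a Sobolev ball. Raising the order improves the constant
of \cite{GKL} by an explicit factor and no more. Tuning changes the exponent
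in the speed of this improvement, but tuning of all coefficients does no
better in this respect than tuning of one parameter with two values.

\subsection{}
Let the asset price obey
$$
dS(t)=\mu(t)S(t)dt+\sqrt{v(t)}S(t)dB_t,\qquad 0\le t\le1,
$$
with a Brownian motion $B_t$ and deterministic $\mu$ and $v$. Set
$$
X_i=n\log^2\frac{S(i/n)}{S((i-1)/n)},\qquad
v_{i-1}=n\int_{(i-1)/n}^{i/n}v(t)dt .
$$
A GARCH$(p,q)$ filter is a recursion with real coefficients
\begin{equation}\label{garch}
\widehat v_i=K+\sum_{j=1}^pg_j\widehat v_{i-j}+\sum_{j=1}^qa_jX_{i+1-j}.
\end{equation}
We use the tracking error and the tuning criterion of \cite{GKL}, with a
boundary layer of length $n_0=\lceil n/\log n\rceil$ removed:
$$
V_n=\frac1n\sum_{i=n_0+1}^n(v_{i-1}-\widehat v_{i-1})^2,\qquad
S_n=\frac1n\sum_{i=n_0+1}^n(X_i-\widehat v_{i-1})^2 .
$$
Let $m=k+1$, let $v$ range over the functions with $0<v\le b$ and
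$\int_0^1(v^{(m)})^2dt\le L^2$, and put
\begin{equation}\label{rn}
r_n=\frac{2m}\pi\Big(\frac{\pi(2m+1)L^2}{2m}\Big)^{1/(2m+1)}
\Big(\frac{2b^2}n\Big)^{2m/(2m+1)} .
\end{equation}
Theorems \ref{th-fixed} and \ref{th-tuned} state that for non-explosive
filters with $q\ge p\ge m$ the best value of $r_n^{-1}\sup_v\E V_n-1$, in the
limit $n\to\infty$, lies between two positive multiples of
$$
\begin{array}{ll}
\sqrt p\,e^{-2\pi\sqrt p}&\text{if the coefficients do not depend on the data,}\\[2pt]
\sqrt p\,e^{-\pi\sqrt{6p}}&\text{if they may depend on the whole sample.}
\end{array}
$$
The multiples depend only on $k$. For comparison, the filter of \cite{GKL}
with the best value of its parameter has worst-case risk about $1.115\,r_n$
for $k=0$ and $1.033\,r_n$ for $k=1$.

The constant in \eqref{rn} comes from a classical computation, for which we
claim no novelty. One maximizes the causal filtering error of Yovits and
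Jackson, \cite{YJ}, over a class of spectra, as in robust Wiener filtering
(see Kassam and Poor, \cite{KP}) and, for two-sided estimators, in Pinsker,
\cite{Pin}. It is also known that such minimax problems tend to have no
solution of finite order: see Megretski, \cite{Meg}, and, closest to our
setting, Kargin, Hajar, Malik and Hassibi, \cite{KHMH}, \cite{MKHH}, who give
algorithms for rational approximation of the optimum. We are not aware of an
earlier determination of the exact order of the loss, or of a separation
between fixed and tuned coefficients.

Our analytic tools come from the rational approximation of $|x|$: an integral
inequality of Newman, \cite{New}, and products of the type studied by
Ganelius, \cite{Gan}. Vyacheslavov, \cite{Vya}, proved that the squared
$L_2[-1,1]$ distance from $|x|$ to the rational functions of degree $p$ has
order $\sqrt p\,e^{-\pi\sqrt{6p}}$. We show that tuned filters reach this
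order, while fixed filters lead to a different, asymmetric problem. All the
approximation estimates that we use are proved below.

\section{Description of filters. Quality of tracking}

\subsection{Assumptions and notation}

\begin{assumption}\label{as-v}
The function $\mu$ is fixed and bounded. The volatility belongs to the class
$\cV$ of functions with $0<v\le b$, absolutely continuous $v^{(k)}$ and
$\int_0^1(v^{(m)})^2dt\le L^2$, where $m=k+1\ge1$.
\end{assumption}

This class contains the functions $0<v\le b$ whose $k$-th derivative has
Lipschitz constant $L$. Our upper bounds therefore hold for the class of
\cite{GKL}, while the lower bounds are claimed only for $\cV$.

\begin{assumption}\label{as-g}
The polynomial $G(z)=1-\sum_{j=1}^pg_jz^j$ has no zeros in $|z|<1$.
\end{assumption}

We call such filters non-explosive. Unit roots and negative coefficients are
allowed. (An explosive recursion with initial values chosen in hindsight can
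be solved backward in time, and so is not a tracking algorithm.) Denote by
$\cG_{p,q}$ the set of all non-explosive filters \eqref{garch} with arbitrary
initial values. The choice of a filter may always depend on $n,k,L,b$.

We have $X_i=(\sqrt{v_{i-1}}\,\xi_i+O(n^{-1/2}))^2$, where the $\xi_i$ are
independent standard Gaussian variables and the remainder is deterministic.
Hence, as in \cite{GKL},
\begin{equation}\label{model}
X_i=v_{i-1}+\zeta_i,\qquad \zeta_i=\eta_i+\theta_i .
\end{equation}
Here $\theta_i=O(1/n)$ is deterministic, and the $\eta_i$ are independent and
centered, with bounded fourth moments and $\E\eta_i^2=2v_{i-1}^2+O(1/n)$,
uniformly over $\cV$. Set
$$
\sigma^2=2b^2,\qquad
\ell=\frac1\pi\int_0^1(1-\omega^{2m})d\omega=\frac{2m}{\pi(2m+1)},
$$
and define $h=h_n$ and $N=nh$ by
\begin{equation}\label{h}
\sigma^2hN^{2m}\ell=L^2 .
\end{equation}
Then $N\asymp n^{1/(2m+1)}$ and $r_n=\frac{2m}\pi\sigma^2h$. We write
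$\imath=\sqrt{-1}$. In Sections \ref{sec-fixed} and \ref{sec-tuned} the
letters $c,C$, with or without indices, denote positive constants depending
only on $k$.

\subsection{A limit model for the risk}

In the limit, a filter is described by the squared frequency response of its
error. Let $\cW_p$ be the set of real rational functions $W$ of $x=\omega^2$,
of degree at most $p$, which are finite and nonnegative for $x\ge0$ and equal
$1$ at infinity. Set
$$
\phi(t)=t-1-\log t,\qquad
\cN(W)=\frac1\pi\int_0^\infty\phi(W)d\omega,\qquad U=\frac W{\omega^{2m}} .
$$
Suprema of $U$ are taken over $\omega>0$. The first lemma is a form of Bode's
integral, \cite{Bode}.

\begin{lemma}\label{lem-bode}
Let $H(s)$ be a real rational function of degree at most $p$, with
$H(\infty)=0$ and all poles in $\re s<0$. Then $W=|1-H(\imath\omega)|^2$
belongs to $\cW_p$ and
$$
\frac1\pi\int_0^\infty|H(\imath\omega)|^2d\omega\ge\cN(W).
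$$
Every $W\in\cW_p$ arises from some such $H=H_W$ for which equality holds.
\end{lemma}

\begin{proof}
Write $1-H=\prod_j(s-\alpha_j)/(s-\beta_j)$. Direct integration gives
$$
\frac2\pi\int_0^\infty\re H\,d\omega=\sum_j\re(\alpha_j-\beta_j),\qquad
\frac1\pi\int_0^\infty\log W\,d\omega=\sum_j(|\re\alpha_j|+\re\beta_j).
$$
Since $|H|^2=\phi(W)+\log W+2\re H$, the two sides of the inequality differ
by $\sum_j(|\re\alpha_j|+\re\alpha_j)$. This is nonnegative, and it vanishes
when $1-H$ is the spectral factor of $W$ with zeros in $\re s\le0$.
\end{proof}

Write $H_W(s)=\mathbf c^*(sI-\mathbf a)^{-1}\mathbf q$, where $\mathbf a$ is
a real matrix of size at most $p$ with eigenvalues in $\re s<0$. We call
{\bf Filter} $W$ the recursion
\begin{equation}\label{filterW}
Z_i=Z_{i-1}+h(\mathbf aZ_{i-1}+\mathbf qX_i),\qquad Z_0=0,\qquad
\widehat v_i=\mathbf c^*Z_i .
\end{equation}
It has the form \eqref{garch} with $G(z)=\det(I-z(I+h\mathbf a))$, and it
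belongs to $\cG_{p,p}$ for large $n$. The next two lemmas are proved in
Appendix \ref{app-limit}.

\begin{lemma}\label{lem-up}
Let $W,W_+,W_-\in\cW_p$ have bounded $U,U_+,U_-$.

{\rm(i)} For Filter $W$,
$$
\lim_{n\to\infty}\sup_{\cV}\frac{\E V_n}{\sigma^2h}=\cN(W)+\ell\sup U .
$$

{\rm(ii)} For that one of Filters $W_+$, $W_-$ which has the smaller $S_n$,
and also for one of them chosen by an independent fair coin,
$$
\varlimsup_{n\to\infty}\sup_{\cV}\frac{\E V_n}{\sigma^2h}\le
\frac{\cN(W_+)+\cN(W_-)}2+\ell\sup\overline U,\qquad
\overline U=\frac{U_++U_-}2 .
$$
\end{lemma}

\begin{lemma}\label{lem-low}
Let $p,q\ge1$.

{\rm(i)} We have
$$
\varliminf_{n\to\infty}\inf_{\cG_{p,q}}\sup_{\cV}\frac{\E V_n}{\sigma^2h}
\ge\inf_{W\in\cW_p}\big\{\cN(W)+\ell\sup U\big\}.
$$

{\rm(ii)} Let $M$ be a measure on a compact interval in $(0,\infty)$, with a
smooth positive density and $\int\omega^{2m}dM<\ell$. Then
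$$
\varliminf_{n\to\infty}\sup_{\cV}\frac{\E\inf_{\cG_{p,q}}V_n}{\sigma^2h}
\ge\inf_{W\in\cW_p}\Big\{\cN(W)+\int W\,dM\Big\}.
$$
\end{lemma}

The ideal response is $W_*=\min(1,\omega^{2m})$. To see this, integrate the
identity
\begin{equation}\label{point}
\phi(W)+W(w^{-1}-1)=\phi(W/w)-\log w
\end{equation}
with $w=W_*$. This gives
$$
\cN(W)+\frac1\pi\int_0^1U(1-\omega^{2m})d\omega=\frac{2m}\pi+\cD(W),\qquad
\cD(W):=\frac1\pi\int_0^\infty\phi\Big(\frac W{W_*}\Big)d\omega .
$$
With
$$
\Gamma(U):=\frac1\pi\int_0^1(\sup U-U)(1-\omega^{2m})d\omega ,
$$
the two right-hand sides in Lemma \ref{lem-up} become, respectively,
\begin{equation}\label{excess}
\frac{2m}\pi+\cD(W)+\Gamma(U)\qquad\text{and}\qquad
\frac{2m}\pi+\frac{\cD(W_+)+\cD(W_-)}2+\Gamma(\overline U).
\end{equation}
Both $\cD$ and $\Gamma$ are nonnegative and vanish for $W_*$. However, $W_*$
has a corner at $\omega=1$, and a rational $W$ can only oscillate around it.
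The term $\cD$ is quadratic in these oscillations. The term $\Gamma$ is of
first order in them, because the worst volatility concentrates at the
frequency where $U$ is largest. This difference is the source of the two
exponents.

\subsection{The one-parameter filter}\label{sec-one}

The gains of \cite[Section 2.3]{GKL} are the coefficients of a Butterworth
polynomial. Started from zero, that filter is Filter $W$ with
$W=\omega^{2m}/(\omega^{2m}+t^{2m})\in\cW_m$, where $t^m$ is proportional to
its parameter $\vartheta$. Here
$$
\cN(W)=\frac t\pi\int_0^\infty\Big(\log(1+\omega^{-2m})
-\frac1{1+\omega^{2m}}\Big)d\omega=\frac{(2m-1)\,t}{2m\sin(\pi/2m)}
$$
and $\sup U=t^{-2m}$. Minimizing over $t$ in Lemma \ref{lem-up}(i), we obtain
the worst-case risk $(\varrho_k+o(1))r_n$, where
$$
\varrho_k=\Big[\frac{\pi/2m}{\sin(\pi/2m)}\Big(1-\frac1{4m^2}\Big)\Big]^{2m/(2m+1)} .
$$
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
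$k$&0&1&2&3\\ \hline
$\varrho_k$&1.1155&1.0329&1.0155&1.0090\\ \hline
\end{tabular}
\end{center}

\section{Filters with fixed coefficients}\label{sec-fixed}

From now on we use the variable
$$
y=\frac{x-1}{x+1}\in[-1,1],\qquad x=\omega^2,
$$
which moves the corner to $y=0$ and preserves the degrees of rational
functions. Note that
\begin{equation}\label{xy}
|y|\le|x^m-1|\le2m|y|\max(1,x^m),
\end{equation}
that $|y|\asymp|\omega-1|$ for $0\le\omega\le2$, and that $dy/d\omega$ is
bounded. The two lemmas of this section will serve for tuned filters as well.

\subsection{An obstruction at the corner}

\begin{lemma}\label{lem-corner}
Let $\nu\in\{1,2\}$ and
$$
\gamma=\frac12+\frac1\nu,\qquad
\Lambda=\pi\sqrt{\frac{2(p+m)}{3\gamma}},\qquad
J=\Big[\frac{e^{-\Lambda}}2,\frac12\Big].
$$
For $W\in\cW_p$ and $|\lambda-1|\le3^{-m}e^{-\Lambda}/4$, regard $W$ and $x$
as functions of $y$ and set
$$
\alpha(y)=\min\{1,|(W-\lambda x^m)(-y)|\},\qquad
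\beta(y)=\min\{1,|(W-1)(y)|\}.
$$
Then
$$
\int_J\big(y^{2-\nu}\alpha^\nu+\beta^2\big)dy\ge\frac{\Lambda e^{-3\Lambda}}{128}.
$$
\end{lemma}

\begin{proof}
Put $\tau=(\alpha/y)^\nu+(\beta/y)^2$. We first show that
\begin{equation}\label{logtau}
-\gamma\int_J\log(16\tau)\frac{dy}y\le\pi^2(p+m).
\end{equation}
For $|y|\in J$ we have $x\le3$, and so $|\lambda x^m-1|\ge|y|/2$ by
\eqref{xy}. If $W\equiv1$, this gives $\tau\ge1/4$, and \eqref{logtau} is
trivial. Otherwise
$$
R=\frac{W-1}{W-\lambda x^m}
$$
is a nonzero rational function of degree at most $p+m$.

Let $y\in J$ and $\tau(y)\le1/16$. Then $\alpha,\beta\le y/4$. Hence
$|W-\lambda x^m|\ge y/4$ at the point $y$, and $|W-1|\ge y/4$ at the point
$-y$. Therefore
$$
\Big|\frac{R(y)}{R(-y)}\Big|\le\frac{16\alpha\beta}{y^2}\le16\tau^\gamma
\le(16\tau)^\gamma .
$$
Thus $-\gamma\log(16\tau)\le\log^+|R(-y)/R(y)|$, and this inequality is
obvious where $\tau>1/16$.

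The function $|R(-y)/R(y)|$ is a product of at most $2(p+m)$ factors
$|y+a|/|y-a|$ with complex $a$. For each of them we have Newman's inequality
\begin{equation}\label{newman}
\int_0^\infty\log^+\Big|\frac{y+a}{y-a}\Big|\frac{dy}y\le
\int_0^\infty\log\Big|\frac{y+|a|}{y-|a|}\Big|\frac{dy}y
\le4\sum_{j\ \rm odd}\frac1{j^2}=\frac{\pi^2}2 .
\end{equation}
This proves \eqref{logtau}. Jensen's inequality for the probability measure
$dy/(\Lambda y)$ on $J$ now gives
$$
\frac1\Lambda\int_Jy^2\tau\,dy\ge
\exp\Big(\frac1\Lambda\int_J\log(y^3\tau)\frac{dy}y\Big)
\ge\frac1{128}\exp\Big(-\frac{3\Lambda}2-\frac{\pi^2(p+m)}{\gamma\Lambda}\Big),
$$
and the last exponent equals $-3\Lambda$.
\end{proof}

\subsection{Filter design}

Let $\delta=e^{-\Lambda}$, where $\Lambda$ is now a large free parameter. We
call a real rational function $P(y)$ a {\em switch} if $0\le P<\infty$ on
$(-\delta,\delta)$ and
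$$
\max\Big\{|P(y)|,\frac1{|P(-y)|}\Big\}\le\frac12\Big(\frac\delta y\Big)^{3/2},
\qquad\delta\le y\le1 .
$$
A switch is used to pass from $x^m$ to $1$ at the corner. Set
\begin{equation}\label{design}
\begin{gathered}
\chi=\frac{x^{m+1}}{x^{m+1}+P},\qquad\rho=\frac\delta{\sqrt{\delta^2+y^2}},\\
W=\big(x^m+(1-x^m)\chi\big)\Big(1-\frac{C_0\delta\rho^2}{1+x}\Big).
\end{gathered}
\end{equation}
The first factor of $W$ equals $x^m(x+P)/(x^{m+1}+P)$. So $W$ is rational, of
degree at most $\deg P+m+4$.

\begin{lemma}\label{lem-design}
There are $C_0$ and $\Lambda_0$, depending only on $k$, with the following
property. Let $\Lambda\ge\Lambda_0$, and let $P_+,P_-$ be switches, possibly
equal, of degree at most $p-m-4$, such that
\begin{equation}\label{cancel}
\Big|\frac1{P_+(-y)}+\frac1{P_-(-y)}\Big|\le\Big(\frac\delta y\Big)^3,
\qquad\delta\le y\le1 .
\end{equation}
Then the functions $W_\pm$ given by \eqref{design} belong to $\cW_p$, the
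$U_\pm$ are bounded, and
$$
\cD(W_+)+\cD(W_-)+\Gamma(\overline U)\le C\Lambda e^{-3\Lambda}.
$$
\end{lemma}

\begin{proof}
For any switch,
\begin{equation}\label{chi}
\begin{aligned}
|\chi|&\le x^{m+1}(\delta/|y|)^{3/2}&&\text{if }y\le-\delta,\\
0\le\chi&\le1&&\text{if }|y|<\delta,\\
|1-\chi|&\le x^{-m-1}(\delta/y)^{3/2}&&\text{if }y\ge\delta .
\end{aligned}
\end{equation}
The first factor of $W$, divided by $W_*$, is $1+(x^{-m}-1)\chi$ for $x\le1$
and $1+(x^m-1)(1-\chi)$ for $x\ge1$. By \eqref{xy} and \eqref{chi}, for any
fixed $C_0$,
$$
\Big|\frac{W_\pm}{W_*}-1\Big|\le\frac{C\delta\rho^{1/2}}{1+x}.
$$
For small $\delta$ the right-hand side is at most $1/2$. Hence
$W_\pm\in\cW_p$, the $U_\pm$ are bounded, and
$$
\cD(W_\pm)\le C\delta^2\int_0^\infty\frac{\rho\,d\omega}{(1+\omega^2)^2}
\le C\delta^3\Lambda .
$$

Next, with $\overline\chi=(\chi_++\chi_-)/2$,
\begin{equation}\label{Ubar}
\overline U=\big(1+(x^{-m}-1)\overline\chi\big)
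\Big(1-\frac{C_0\delta\rho^2}{1+x}\Big).
\end{equation}
For $y\le-\delta$ write $\chi_\pm=t_\pm/(1+t_\pm)$, where
$t_\pm=x^{m+1}/P_\pm$. Then $|\chi_\pm-t_\pm|\le2t_\pm^2$, and \eqref{cancel}
yields $|\overline\chi|\le x^{m+1}(\delta/|y|)^3$. Together with \eqref{xy}
and the second line of \eqref{chi}, this shows that
$$
|(x^{-m}-1)\overline\chi|\le C_1\delta\rho^2\qquad\text{for all }y<\delta,
$$
where $C_1$ does not depend on $C_0$.

Take $C_0=3C_1$ and $\delta\le1/3$ so small that both factors in \eqref{Ubar}
are positive. For $y<\delta$ we have $1+x\le3$, and so
$1-4C_1\delta\rho^2\le\overline U\le1$. For $y\ge\delta$ we have
$\overline\chi\ge0$ and $x>1$, so that again $\overline U\le1$. Consequently,
$$
\Gamma(\overline U)\le C\int_0^1\delta\rho^2|y|\,d\omega\le C\delta^3\Lambda .
$$
\end{proof}

Switches are supplied by Lemma \ref{lem-prod} in Appendix \ref{app-prod}. For
given $\kappa,\epsilon>0$, it provides a product
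$\Pi(y)=\prod_j(y_j-y)/(y_j+y)$, with all $y_j\ge\delta$, such that
\begin{equation}\label{prod}
\deg\Pi\le\frac{\kappa\Lambda^2}{\pi^2}+O(\Lambda),\qquad
|\Pi(y)|\le\epsilon\Big(\frac\delta y\Big)^\kappa,\quad\delta\le y\le1 .
\end{equation}
Note that $\Pi(-y)=1/\Pi(y)$ and $0<\Pi<\infty$ on $(-\delta,\delta)$.

\subsection{Exact order of the excess risk}

\begin{theorem}\label{th-fixed}
Under Assumptions \ref{as-v} and \ref{as-g}, for all $p,q\ge1$,
$$
\varliminf_{n\to\infty}r_n^{-1}\inf_{\cG_{p,q}}\sup_{\cV}\E V_n
\ge1+c\sqrt p\,e^{-2\pi\sqrt p}.
$$
For every $p\ge m$ there is $W\in\cW_p$ such that Filter $W$ satisfies
$$
\lim_{n\to\infty}r_n^{-1}\sup_{\cV}\E V_n\le1+C\sqrt p\,e^{-2\pi\sqrt p}.
$$
\end{theorem}

\begin{proof}
{\em Lower bound.} By Lemma \ref{lem-low}(i) and \eqref{excess}, it suffices
to show that
$$
\Delta:=\cD(W)+\Gamma(U)\ge c\Lambda e^{-3\Lambda},\qquad
\Lambda=\tfrac23\pi\sqrt{p+m},
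$$
for every $W\in\cW_p$ with $\lambda:=\sup U<\infty$. Since
$e^{-2\Lambda}\ge\Lambda e^{-3\Lambda}$, we may assume that
$\Delta\le c_1e^{-2\Lambda}$, with $c_1$ as small as we wish. We use the
elementary inequality
\begin{equation}\label{phi}
8\phi(t)\ge\min\{1,(t-1)^2\}.
\end{equation}
At some point $\omega\in[1/4,1/2]$ we have $\phi(U)+(\lambda-U)\le C\Delta$,
and both terms are nonnegative. Hence $|\lambda-1|\le C\sqrt\Delta$, and for
small $c_1$ Lemma \ref{lem-corner} applies with $\nu=1$.

By \eqref{xy}, $y\alpha(y)$ is at most the value of
$(\lambda-U)(1-\omega^{2m})$ at $-y$. By \eqref{phi}, $\beta^2(y)$ is at most
the value of $8\phi(W/W_*)$ at $y$. So the integral in Lemma \ref{lem-corner}
does not exceed $C\Delta$, as required.

{\em Upper bound.} Put
$$
Q(y)=\sum_{j=0}^{\lceil\Lambda\rceil}e^{3j/4}\frac{y^2}{y^2+\delta^2e^{2j}} .
$$
This function is even and nonnegative, and its degree is $O(\Lambda)$. For
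$y=\delta e^t$, $0\le t\le\Lambda$, its $j$-th term is at most
$e^{3j/4}\min(1,e^{2(t-j)})$, and the term with $j=\lfloor t\rfloor$ is at
least $e^{3j/4}/2$. Hence
$$
C_2^{-1}(y/\delta)^{3/4}\le Q(y)\le C_2(y/\delta)^{3/4},\qquad\delta\le y\le1 .
$$
Take $\Pi$ from \eqref{prod} with $\kappa=9/4$ and $\epsilon=1/(2C_2)$, and
let $P=Q\Pi$. On $[\delta,1]$,
$$
|P(y)|\le\tfrac12(\delta/y)^{3/2},\qquad|1/P(-y)|\le\tfrac12(\delta/y)^3 .
$$
Thus $P_+=P_-=P$ is a switch satisfying \eqref{cancel}. Its degree is at most
$9\Lambda^2/(4\pi^2)+C\Lambda$. Choose $\Lambda=\frac23\pi\sqrt p-C_3$. If
$C_3$ is large enough, then for all large $p$ this degree is at most $p-m-4$
and $\Lambda\ge\Lambda_0$. The bound now follows from Lemmas
\ref{lem-design}, \ref{lem-up}(i) and \eqref{excess}. For the finitely many
remaining $p\ge m$, use the filter of Section \ref{sec-one} and enlarge $C$.
\end{proof}

\section{Filters with global adaptation}\label{sec-tuned}

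We now allow the coefficients and the initial values to depend on the whole
sample. The error of any tuning procedure with values in $\cG_{p,q}$ is at
least $\inf_{\cG_{p,q}}V_n$, and it is this random variable that we bound
from below.

\begin{theorem}\label{th-tuned}
Under Assumptions \ref{as-v} and \ref{as-g}, for all $p,q\ge1$,
$$
\varliminf_{n\to\infty}r_n^{-1}\sup_{\cV}\E\inf_{\cG_{p,q}}V_n
\ge1+c\sqrt p\,e^{-\pi\sqrt{6p}}.
$$
For every $p\ge m$ there are $W_+,W_-\in\cW_p$ such that the one of Filters
$W_+$, $W_-$ with the smaller $S_n$ satisfies
$$
\varlimsup_{n\to\infty}r_n^{-1}\sup_{\cV}\E V_n\le1+C\sqrt p\,e^{-\pi\sqrt{6p}}.
$$
\end{theorem}

\begin{proof}
{\em Lower bound.} Let $0<\omega_0<\omega_1<1$, and let $M$ have density
$(\omega^{-2m}-1)/\pi$ on $[\omega_0,\omega_1]$. It satisfies the conditions
of Lemma \ref{lem-low}(ii). Let $w=W_*$ on $[\omega_0,\omega_1]$ and $w=1$
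elsewhere. By \eqref{point}, for every $W\in\cW_p$,
\begin{equation}\label{bayes}
\cN(W)+\int W\,dM=-\frac{2m}\pi\int_{\omega_0}^{\omega_1}\log\omega\,d\omega
+\frac1\pi\int_0^\infty\phi(W/w)d\omega .
\end{equation}
Apply Lemma \ref{lem-corner} with $\nu=2$ and $\lambda=1$, so that
$3\Lambda=\pi\sqrt{6(p+m)}$. If $\omega_0$ and $1-\omega_1$ are small, then
$w=W_*$ for $|y|\in J$. Since $W_*\le1$, \eqref{phi} shows that $\alpha^2(y)$
and $\beta^2(y)$ are at most the values of $8\phi(W/w)$ at $-y$ and $y$,
respectively. So the last term of \eqref{bayes} is at least
$c\Lambda e^{-3\Lambda}$. The preceding term tends to $2m/\pi$ as
$\omega_0\to0$ and $\omega_1\to1$.

{\em Upper bound.} Take $\Pi$ from \eqref{prod} with $\kappa=3/2$ and
$\epsilon=1/2$, and set
$$
P_+=\Pi,\qquad P_-=\frac{\delta^3-y^3}{\delta^3+y^3}\,\Pi .
$$
The additional factor is positive on $(-\delta,\delta)$, has modulus at most
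$1$ for $y\ge0$, and turns into its reciprocal under $y\mapsto-y$. So both
functions are switches. Away from the corner this factor is close to $-1$,
and the two filters oscillate in opposite phases. Precisely, for
$\delta\le y\le1$,
$$
\Big|\frac1{P_+(-y)}+\frac1{P_-(-y)}\Big|
=|\Pi(y)|\frac{2\delta^3}{\delta^3+y^3}\le\Big(\frac\delta y\Big)^3,
$$
which is \eqref{cancel}. The degrees are at most
$3\Lambda^2/(2\pi^2)+C\Lambda$, so for large $p$ Lemma \ref{lem-design}
applies with $\Lambda=\pi\sqrt{2p/3}-C_4$. It remains to use Lemma
\ref{lem-up}(ii) and \eqref{excess}. For the remaining $p\ge m$ take
$W_+=W_-$ from Section \ref{sec-one}.
\end{proof}

\begin{remark}
By the two theorems, the smallest $p$ for which the worst-case risk can be
made asymptotically at most $(1+\epsilon)r_n$ is equivalent, as
$\epsilon\to0$, to
$$
\frac{\log^2(1/\epsilon)}{4\pi^2}\quad\text{without tuning},\qquad
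\frac{\log^2(1/\epsilon)}{6\pi^2}\quad\text{with tuning}.
$$
This compares the orders of the resulting models, not the cost of finding
them. Any fixed number $q>p$ of lagged observations leaves both values
unchanged.
\end{remark}

\begin{remark}
By Lemma \ref{lem-up}(ii), the upper bound of Theorem \ref{th-tuned} also
holds if the choice between the two filters is made by a fair coin. So, for
the order of the worst-case excess risk, a full multivariate minimization
does no better than one coin toss.
\end{remark}

\begin{remark}
For $k=0$ and $p=1$ tuning gives nothing in the worst case. In Lemma
\ref{lem-low}(ii) take $M$ on $[\omega_0,2\omega_0]$, with $\omega_0\to0$ and
$\int\omega^2dM\uparrow\ell$. A function in $\cW_1$ has the form
$(\omega^2+a^2)/(\omega^2+t^2)$ with $a\ge0$, $t>0$, and
$\cN(W)=(t-a)^2/(2t)$. The mass of $M$ tends to infinity, so $\int W\,dM$
stays bounded only if $a$ and $\omega_0$ are $o(t)$. In that case
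$\cN(W)+\int W\,dM\ge(1+o(1))(t/2+\ell/t^2)$, which is the expression
minimized in Section \ref{sec-one}. Thus no non-explosive choice of the two
extra parameters of Filter 1 in \cite{GKL} lowers the constant $\varrho_0$.
\end{remark}

\section{Conclusions}

Over a Sobolev ball, non-explosive GARCH filters of fixed order can reduce
the asymptotic worst-case risk of the one-parameter filter of \cite{GKL} by
any factor smaller than $\varrho_k$, and never by $\varrho_k$ itself. The
possible saving is about $10\%$ for $k=0$ and $3\%$ for $k=1$. The part of it
which is lost at order $p$ has exact order $\sqrt p\,e^{-2\pi\sqrt p}$ for
fixed filters and $\sqrt p\,e^{-\pi\sqrt{6p}}$ for tuned ones, and one binary
parameter suffices for the latter. We have not determined the constants in
front of these expressions. The corresponding lower bounds for the Lipschitz
class, and for orders growing with $n$, are not treated here.

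\appendix
\section{Passage to the limit model}\label{app-limit}

\subsection{Unfavorable volatility functions}

Let $M$ be either a measure as in Lemma \ref{lem-low}(ii), or a point mass in
$(0,\infty)$ with $\int\omega^{2m}dM<\ell$. Denote its total mass by $|M|$.
Let $\Phi$ be a primitive of the quantile function of $M/|M|$. It is smooth
on $[0,1]$ and $\Phi'>0$. For sample size $n$ take
\begin{equation}\label{chirp}
v(t)=b-a\sqrt h+a\sqrt h\cos N\Phi(t),\qquad a^2=2\sigma^2|M| .
\end{equation}
Then
$$
\int_0^1(v^{(m)})^2dt=\sigma^2hN^{2m}\Big(\int\omega^{2m}dM+o(1)\Big),
$$
so that $v\in\cV$ for large $n$ by \eqref{h}. The samples for different $n$
are generated by the same Brownian motion. Set
$$
u_i=v_{i-1}-b+a\sqrt h=a\sqrt h\big(\cos N\Phi(i/n)+O(h)\big),\qquad
e_i=\widehat v_{i-1}-v_{i-1}.
$$
For a real sequence $(f_i)$ define
$$
\widetilde f(\omega)=\frac1{\sqrt{\pi n}}\sum_{i=n_0+1}^nf_iz^i,\qquad
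z=e^{-\imath h\omega},\quad0\le\omega\le\pi/h .
$$
By Parseval's identity,
$\int|\widetilde f|^2d\omega=N^{-1}\sum_{i=n_0+1}^nf_i^2$. In particular,
$\int|\widetilde e|^2d\omega=V_n/h$.

\begin{lemma}\label{lem-per}
Every subsequence of sample sizes has a further subsequence along which,
almost surely, for all continuous $\psi$ with compact support in $(0,\infty)$
and for $l\in\{n_0,n\}$,
\begin{equation}\label{limits}
\begin{gathered}
\int\psi|\widetilde\zeta|^2d\omega\to\frac{\sigma^2}\pi\int\psi\,d\omega,\qquad
\int\psi|\widetilde u|^2d\omega\to\sigma^2\int\psi\,dM,\\
\int\psi\,\widetilde\zeta\,\overline{\widetilde u}\,d\omega\to0,\qquad
\int\psi\,\widetilde\zeta z^{-l}d\omega\to0,\qquad
\int\psi\,\widetilde uz^{-l}d\omega\to0 .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove convergence in probability for each smooth $\psi\ge0$.
Indeed, a diagonal argument then handles a countable family of such
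functions. The first two limits bound the local $L_2$ norms, and all $\psi$
are reached by linearity and uniform approximation. We may replace $\zeta$ by
$\eta$, since $\int|\widetilde\theta|^2d\omega=O(1/(nN))$.

The integral $\int\psi|\widetilde\eta|^2d\omega$ is a nonnegative quadratic
form in the $\eta_i$. Its mean has the stated limit, because $v\to b$
uniformly. Its matrix has trace $O(1)$ and operator norm $O(1/N)$. So the sum
of squares of the entries, and with it the variance of the form, is $O(1/N)$.

For deterministic $f$, Bessel's inequality gives
$\E|\int f\widetilde\eta\,d\omega|^2=O(1/N)\int|f|^2d\omega$. This proves the
third and fourth limits. The Fourier transform of $\psi$ decays rapidly, so
the fifth integral is
$O(n^{-1/2}h^{1/2}h^{-1})=O(N^{-1/2})$.

It remains to prove the second limit. Uniformly for $j\ge0$ with $jh$
bounded,
\begin{multline*}
\int|\widetilde u|^2\cos(jh\omega)d\omega=\frac1N\sum_{i=n_0+1}^{n-j}u_iu_{i+j}\\
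=\frac{a^2}2\int_0^1\cos(jh\Phi'(t))dt+o(1)
=\sigma^2\int\cos(jh\omega)dM+o(1).
\end{multline*}
Here the product of cosines was split in two, and the term with the sum of
the phases vanishes in the limit since $\Phi'>0$ and $N\to\infty$. The
left-hand side is bounded uniformly in $j$ and $n$. For large $n$, the even
extension of $\psi$ has on $[-\pi/h,\pi/h]$ the Fourier series
$h\sum_{j\in\mathbb Z}\check\psi(jh)\cos(jh\omega)$, where $\check\psi$ is
its inverse Fourier transform. Termwise integration and dominated convergence
complete the proof.
\end{proof}

\subsection{Arbitrary sequences of filters}

Consider a sequence of filters from $\cG_{p,q}$, one for each $n$, with
polynomials $G(z)$ and $A(z)=\sum_{j=1}^qa_jz^j$. Let $\|\cdot\|$ be the
Euclidean norm of the coefficients of a polynomial in $s$, and put
$$
G_n^\circ(s)=\frac{G(1-hs)}{\|G(1-h\,\cdot)\|},\qquad
A_n^\circ(s)=\frac{A(1-hs)}{\|G(1-h\,\cdot)\|}.
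$$
Along a subsequence,
\begin{equation}\label{sub}
G_n^\circ\to G^\circ\ne0,\quad\text{and either}\quad
\|A_n^\circ\|\to\infty\quad\text{or}\quad A_n^\circ\to A^\circ .
\end{equation}
Set $\Omega=\{\omega>0:G^\circ(\imath\omega)\ne0\}$. The next lemma concerns
a single sample path, so the filters may depend on this path in any way.

\begin{lemma}\label{lem-path}
Suppose that \eqref{limits} and \eqref{sub} hold along a subsequence. If
$\|A_n^\circ\|\to\infty$, then $V_n/h\to\infty$. Otherwise, with
$H=A^\circ/G^\circ$ and $W=|1-H(\imath\omega)|^2$,
\begin{equation}\label{pathlow}
\varliminf\frac{V_n}{\sigma^2h}\ge
\frac1\pi\int_0^\infty|H(\imath\omega)|^2d\omega+\int_\Omega W\,dM .
\end{equation}
If the first term on the right is finite, then $W\in\cW_p$ and this term is
at least $\cN(W)$.
\end{lemma}

\begin{proof}
We may pass to a subsequence realizing the lower limit of $V_n/h$, and then
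to further subsequences. Let $d=\max(p,q)$ and let $\mathsf z$ be the
backward shift. By \eqref{garch} and \eqref{model}, the sequence
$$
G(\mathsf z)e-A(\mathsf z)\zeta-(A-G)(\mathsf z)u
$$
is constant for $n_0+d<i\le n$. Therefore
$(1-z)\big(G\widetilde e-A\widetilde\zeta-(A-G)\widetilde u\big)$ contains
only the powers $z^{n_0+j}$ and $z^{n+j}$ with $1\le j\le d+1$. With
$s=(1-z)/h$ and $H_n=A_n^\circ(s)/G_n^\circ(s)$, we obtain
$\widetilde e=Y_n+\beta_nR_n$, where $\beta_n\ge0$,
$$
Y_n=H_n\widetilde\zeta+(H_n-1)\widetilde u,\qquad
R_n=\frac{z^{n_0}Q_{0n}(s)+z^nQ_{1n}(s)}{sG_n^\circ(s)},
$$
and $Q_{0n},Q_{1n}$ are polynomials of degree at most $d+1$ with
$\|Q_{0n}\|+\|Q_{1n}\|=1$. The intercept and the initial values enter only
through $\beta_nR_n$. Put $\alpha_n=1+\|A_n^\circ\|$. We may assume that
$Q_{0n}$, $Q_{1n}$, $A_n^\circ/\alpha_n$ and $1/\alpha_n$ converge.

Take a continuous $\psi\not\equiv0$ with $0\le\psi\le1$ and compact support
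in $\Omega$. On this support $s\to\imath\omega$ uniformly. So the rational
functions of $s$ appearing in $Y_n/\alpha_n$ and $R_n$ converge uniformly to
continuous functions of $\omega$. By the last two limits in \eqref{limits},
$\int\psi Y_n\overline{R_n}\,d\omega=o(\alpha_n)$. Since
$h(n-n_0)\to\infty$, the Riemann--Lebesgue lemma removes the cross term in
$\int\psi|R_n|^2d\omega$, and this integral has a positive limit. Minimizing
a quadratic polynomial in $\beta_n$, we find
$$
\frac{V_n}h\ge\int\psi|Y_n+\beta_nR_n|^2d\omega
\ge\int\psi|Y_n|^2d\omega-o(\alpha_n^2).
$$

Now use the first three limits in \eqref{limits}. If $\alpha_n\to\infty$,
then $A_n^\circ/\alpha_n$ has a nonzero limit, so that
$\alpha_n^{-2}\int\psi|Y_n|^2d\omega$ has a positive limit and
$V_n/h\to\infty$. Otherwise
$$
\int\psi|Y_n|^2d\omega\to\frac{\sigma^2}\pi\int\psi|H|^2d\omega
+\sigma^2\int\psi W\,dM ,
$$
and \eqref{pathlow} follows as $\psi$ increases to the indicator of $\Omega$.

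By Assumption \ref{as-g}, $G_n^\circ$ has no zeros in the disc $|1-hs|<1$.
These discs exhaust the half-plane $\re s>0$, so by Hurwitz's theorem
$G^\circ$ has no zeros there. If $H$ is square integrable on the imaginary
axis, it has no poles on this axis and vanishes at infinity. Its degree is
then at most $\deg G^\circ\le p$, whatever $q$ is, and Lemma \ref{lem-bode}
applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-low}]
(i) Choose a subsequence and deterministic filters for which
$\sup_{\cV}\E V_n/(\sigma^2h)$ tends to the lower limit in question, which we
may suppose finite, and for which \eqref{sub} holds. For $\omega_0\in\Omega$
and $0<\ell'<\ell$, use \eqref{chirp} with $M$ the mass
$\ell'\omega_0^{-2m}$ at $\omega_0$. By Lemmas \ref{lem-per}, \ref{lem-path}
and Fatou's lemma, $A_n^\circ$ converges, $W\in\cW_p$, and the limit is at
least $\cN(W)+\ell'U(\omega_0)$. The function $W$ does not depend on
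$\omega_0$ or $\ell'$, and $\Omega$ omits only finitely many points. Take the
supremum over $\omega_0$ and $\ell'$.

(ii) Use \eqref{chirp} with the given $M$. The variable
$\inf_{\cG_{p,q}}V_n$ is measurable, since $V_n$ is continuous in the
finitely many parameters. Take a subsequence realizing the lower limit in
question, along which \eqref{limits} holds almost surely. Fix such a path and
choose filters with $V_n\le\inf_{\cG_{p,q}}V_n+h/n$. Every subsequence of
them has a further one satisfying \eqref{sub}. Since $M$ has no atoms, Lemma
\ref{lem-path} gives
$$
\varliminf\frac{\inf_{\cG_{p,q}}V_n}{\sigma^2h}\ge
\inf_{W\in\cW_p}\Big\{\cN(W)+\int W\,dM\Big\}
$$
on this path. Fatou's lemma completes the proof.
\end{proof}

\subsection{The risk of Filter $W$}

\begin{proof}[Proof of Lemma \ref{lem-up}]
Let $H=H_W$. All estimates below are uniform over $\cV$, and the constants
may depend on $W$. By \eqref{filterW},
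$$
\widehat v_{i-1}=\sum_{j=1}^{i-1}w_jX_{i-j},\qquad
w_j=h\mathbf c^*(I+h\mathbf a)^{j-1}\mathbf q,\qquad
\sum_{j\ge1}w_jz^j=H\Big(\frac{1-z}{hz}\Big).
$$
We have $w_j=O(he^{-chj})$ and, by Plancherel's identity and Lemma
\ref{lem-bode},
$$
\frac1h\sum_jw_j^2\to\int_0^\infty(\mathbf c^*e^{t\mathbf a}\mathbf q)^2dt=\cN(W).
$$
So the variance of $\widehat v_{i-1}$ is at most $\sigma^2h(\cN(W)+o(1))$.
The $\theta_i$ add only $O(1/n)$ to its mean.

Since $U$ is bounded, $T(s)=(1-H(s))/s^m$ has no pole at zero. Also
$T(s)=O(|s|^{-m})$ at infinity. Hence
$$
1-\sum_jw_jz^j=T_n(z)\Big(\frac{1-z}h\Big)^m,\qquad
T_n(z)=z^{-m}T\Big(\frac{1-z}{hz}\Big),
$$
where $T_n$ is a power series with coefficients $O(he^{-chj})$. For
$z=e^{-\imath h\omega}$, $0\le\omega\le\pi/h$, the argument of $T$ tends to
$\imath\omega$ locally uniformly and has modulus at least $2\omega/\pi$. Thus
$|T_n|^2-U(\omega)\to0$ uniformly on $[0,\pi/h]$.

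For $m<i\le n$, let $d_i$ be the $m$-th backward difference of the sequence
$(v_{i-1})$, divided by $h^m$:
$$
d_i=N^{-m}\int_{[0,1]^{m+1}}v^{(m)}\Big(\frac{i-t_0-\dots-t_m}n\Big)dt_0\cdots dt_m .
$$
Put $d_i=0$ for other $i$. By Jensen's inequality and \eqref{h},
$$
\frac1n\sum_id_i^2\le L^2N^{-2m}=\sigma^2h\ell .
$$
For $n_0<i\le n$ the bias is $-T_n(\mathsf z)d_i+O(1/n)$, since the first $m$
differences contribute $O(h^{-m}e^{-chn_0})$ and $hn_0\ge N/\log n$.
Parseval's identity now gives
\begin{equation}\label{riskW}
\frac{\E V_n}{\sigma^2h}\le\cN(W)+\int U\,dF_n+o(1),\qquad
dF_n=\frac{|\sum_id_iz^i|^2}{\pi n\sigma^2}\,d\omega .
\end{equation}
The measure $F_n$ on $[0,\pi/h]$ has mass at most $\ell$. It depends on $v$
but not on the filter.

This proves the upper estimate in (i). The lower estimate is the argument for
Lemma \ref{lem-low}(i) applied to Filter $W$, for which
$A^\circ/G^\circ=H_W$.

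Averaging \eqref{riskW} over $W_+$ and $W_-$ proves (ii) for the coin. For
the choice by $S_n$ we argue as in \cite[Theorem 2.1]{GKL}. For either
filter, with $e_i=\widehat v_{i-1}-v_{i-1}$ and sums over $n_0<i\le n$,
$$
S_n=V_n-\frac2n\sum_ie_i\zeta_i+\frac1n\sum_i\zeta_i^2 .
$$
Hence the error of the selected filter is at most
$$
\frac{V_n^++V_n^-}2+\frac2n\Big|\sum_i(e_i^+-e_i^-)\zeta_i\Big| .
$$
The errors $e_i^\pm$ depend only on $X_1,\dots,X_{i-1}$, so the terms
$(e_i^+-e_i^-)\eta_i$ are martingale differences. By \eqref{riskW} and
$\theta_i=O(1/n)$, the last summand has expectation $O(\sqrt{h/n})=o(h)$.
\end{proof}

\section{Auxiliary lemma on products}\label{app-prod}

The following is a variant of a lemma of Ganelius, \cite{Gan}. We give a
proof because we need the location of the zeros and a small constant in the
estimate.

\begin{lemma}\label{lem-prod}
For $\kappa,\epsilon>0$ there is $C=C(\kappa,\epsilon)$ with the following
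property. For every $\Lambda\ge1$ and $\delta=e^{-\Lambda}$, there is a
product $\Pi(y)=\prod_j(y_j-y)/(y_j+y)$ of at most
$\kappa\Lambda^2/\pi^2+C\Lambda$ factors, with all $y_j\ge\delta$, such that
$|\Pi(y)|\le\epsilon(\delta/y)^\kappa$ on $[\delta,1]$.
\end{lemma}

\begin{proof}
Put $y=\delta e^t$ and $y_j=\delta e^{t_j}$. Then
$-\log|\Pi(y)|=\sum_jf(t-t_j)$, where
$$
f(t)=\log\coth\frac{|t|}2=2\sum_{l\ \rm odd}\frac{e^{-l|t|}}l .
$$
The function $f$ is positive and even, it is convex and decreasing on
$(0,\infty)$, and $\int_{\mathbb R}f=\pi^2/2$. Moreover,
$f(t+s)\le e^{-s}f(t)$ for $t,s>0$. We need nodes $t_j\ge0$ for which the sum
is at least $\kappa t+\log(1/\epsilon)$ on $[0,\Lambda]$.

Start with the infinite sequence $t_j=\beta\sqrt j$, $j\ge0$, where
$\beta=\pi/\sqrt\kappa$. The interval $I_j=[t_j,t_{j+1}]$ has length at most
$\beta$, and
$$
\frac1{|I_j|}=\frac{t_j+t_{j+1}}{\beta^2}\ge\frac{2s-\beta}{\beta^2},
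\qquad s\in I_j .
$$
Fix $t\in[0,\Lambda]$ which is not a node. If $t\notin I_j$, convexity gives
$$
\frac{f(t-t_j)+f(t-t_{j+1})}2\ge\frac1{|I_j|}\int_{I_j}f(t-s)ds .
$$
For the one interval containing $t$, this holds up to an additive constant.
Indeed, $f(s)+\log s$ is bounded on $(0,\beta]$, so the left-hand side is at
least $-\log|I_j|-C$ and the right-hand side is at most $-\log|I_j|+C$. Sum
over $j$ and extend the integral to $s<0$, where the integrand below is
negative:
$$
\sum_{j\ge0}f(t-t_j)\ge\int_{\mathbb R}f(t-s)\frac{2s-\beta}{\beta^2}ds-C
=\kappa t-C' .
$$

Let $j_0=\lceil\kappa\Lambda^2/\pi^2\rceil$, so that
$\Lambda\le t_{j_0}\le\Lambda+\beta$. Then
$$
\sum_{j>j_0}f(t_j-t)\le f(t_{j_0}-t)\sum_{j>j_0}e^{t_{j_0}-t_j}
\le\frac{2(t_{j_0}+1)}{\beta^2}f(t_{j_0}-t).
$$
So the nodes beyond $t_{j_0}$ may be replaced by $O(\Lambda)$ copies of
$t_{j_0}$ without decreasing the sum. Finally, add $l_0$ copies of each of
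the nodes $0,1,\dots,\lceil\Lambda\rceil$. This increases the sum by at least
$l_0f(1)$, which exceeds $C'+\log(1/\epsilon)$ for a suitable
$l_0=l_0(\kappa,\epsilon)$.
\end{proof}

\end{document}
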